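# A Block Interaction Screening Approach for Learning Markov Random Fields with Nearly Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure learning asks for the graph of a Markov random field from independent samples. For binary fields of order $t$ on $p$ variables, with width $\lambda$ and minimum interaction strength $\eta$, existing algorithms use $e^{O(\lambda t)}\eta^{-4}\log p$ samples at fixed $t$. Known lower bounds match neither the power of $\eta$ nor the exponential rate. We develop a block interaction screening estimator, called BLIS, and show that for every $t$, every $\lambda$ and all small $\eta$ the minimax sample size is
$$\cosh^{2t}(\lambda)\,\eta^{-2}\log\binom pt,$$
up to a factor $O((1+\lambda t)^2)$. BLIS solves one convex program per block of at most $t$ variables. It needs no degree, incoherence or high-temperature assumption, and at fixed $t$ it tolerates a nearly optimal fraction of corrupted samples. For Ising models, with or without external fields, the optimal exponential rate is $e^{4\lambda}$, and it is attained in polynomial time.

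## 1 Introduction

A binary Markov random field (MRF) of order $t\ge2$ is a distribution on $\{-1,1\}^p$ of the form
$$P(x)\propto\exp\Big(\sum_{1\le|T|\le t}\theta^*_T\chi_T(x)\Big),\qquad \chi_T(x)=\prod_{i\in T}x_i. \tag{1}$$
The case $t=2$ is the Ising model. A set $T$ with $|T|\ge2$ and $\theta^*_T\ne0$ is an *interaction*, and it is *maximal* if no other interaction contains it. The graph of $P$ joins two variables when they lie in a common interaction. The *width* of $P$ is $\max_i\sum_{T\ni i}|\theta^*_T|$. We wish to recover the graph from $n$ independent samples, knowing that the width is at most $\lambda$ and that maximal interactions have strength at least $\eta$.

For Ising models without external fields, Santhanam and Wainwright [12] proved one lower bound of order $\eta^{-2}\log p$ and another that grows like $e^{\lambda}$. Their exhaustive search uses $O(\lambda^2e^{4\lambda}\eta^{-4}\log p)$ samples. Bresler [1] gave an efficient algorithm for all Ising models of bounded degree, which [4] extended to higher orders. For degree $d$ and couplings at most $\beta$, interaction screening [10, 16] uses $\mathrm{poly}(d)e^{6\beta d}\eta^{-2}\log p$ samples.

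Klivans and Meka [6] removed the degree assumption and obtained $e^{O(\lambda t)}\eta^{-4}\log(p/\eta)$ samples for each fixed $t$. Wu, Sanghavi and Dimakis [17] obtained $O(\lambda^2e^{12\lambda}\eta^{-4}\log p)$ for Ising models by logistic regression, and asked whether $\eta^{-4}$ can be improved. The same power appears in the higher-order version of interaction screening [15]. Sharper guarantees are available when the structure is known and has bounded degree [3], or at high temperature [7]. In general, both the power of $\eta$ and the constant in the exponent have remained undetermined.

In this paper we determine both, for all orders. Let $n^*$ be the least sample size at which some procedure recovers the graph of every such model with probability at least $2/3$. For $p>2t$ and $\eta\le2^{-t}\min\{\lambda,1/t\}$, we prove
$$\frac{\cosh^{2t}\lambda}{9\eta^2}\log\binom pt\;\le\;n^*\;\le\;C(1+\lambda t)^2\,\frac{\cosh^{2t}\lambda}{\eta^2}\log\binom pt, \tag{2}$$
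where $C$ is universal. The upper bound is attained by block interaction screening (BLIS). To estimate $\theta^*_S$, it cancels all terms of (1) that touch $S$, and then solves a scalar equation for that one coefficient.

Section 2 derives BLIS, and Section 3 states the upper and lower bounds. Section 4 gives a faster variant. Section 5 specializes the results to Ising models, and Section 6 concludes. All proofs are in the Appendix.

## 2 Derivation of BLIS

We begin with notation. $\mathbb E$ is expectation under $P$, $\widehat{\mathbb E}$ is the sample average, and $C,c$ are positive universal constants. For a polynomial $h=\sum_Th_T\chi_T$, let $\|h\|_1=\sum_T|h_T|$ and $\mathrm{supp}(h)=\{T:h_T\neq0\}$. Let $N$ be the number of nonempty subsets of $\{1,\dots,p\}$ of size at most $t$, and put
$$K=\cosh^{2t}\lambda,\qquad B=(e^\lambda\cosh\lambda)^t\le2^tK,\qquad \Lambda=1+\lambda t,\qquad R=\lambda(t+1).$$
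Running times count arithmetic operations and evaluations of $\exp$ and $\log$.

For a nonempty set $S$ with $|S|\le t$, define
$$\psi_S=\sum_{T\cap S\ne\emptyset}\theta^*_T\chi_T .$$
Let $Q_S$ be the MRF obtained by deleting $\psi_S$ from (1). Its density with respect to $P$ is
$$V_S=Z_Se^{-\psi_S},\qquad Z_S=\mathbb E_{Q_S}e^{\psi_S}.$$

**Lemma 2.1.** *Suppose that the width is at most $\lambda$.*

*(i) Under $Q_S$, the vector $x_S$ is uniform and independent of the other variables. Hence $\mathbb E[V_S\chi_U]=0$ whenever $U\cap S\ne\emptyset$.*

*(ii) $Z_S\ge1$, $\mathbb EV_S=1$, $\mathbb EV_S^2\le K$ and $0<V_S\le B$.*

The proof is in Appendix A.1.

Call a set $S$ with $2\le|S|\le t$ *exposed* if $\theta^*_T=0$ for all $T\supsetneq S$. Every set of size $t$ is exposed. So is every maximal interaction, and so is every set of these sizes that lies in no interaction. If $S$ is exposed, then $\psi_S$ is supported on the dictionary
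$$\mathcal D_S=\{S\}\cup\{T:\ |T|\le t,\ T\cap S\ne\emptyset,\ S\not\subseteq T\},$$
and $\|\psi_S\|_1\le R$. By Lemma 2.1(i) and convexity, $\psi_S$ minimizes $\mathbb Ee^{-h}$ among polynomials on this dictionary. We therefore consider
$$\min_h\ \mathcal L(h):=\widehat{\mathbb E}\,e^{-h}\quad\text{subject to}\quad \mathrm{supp}(h)\subseteq\mathcal D_S,\ \ \|h\|_1\le R. \tag{3}$$

The usual analysis of such a program bounds the excess loss by a multiple of $n^{-1/2}$. Curvature then bounds the *squared* error of a coefficient by the excess loss, which produces the power $\eta^{-4}$.

Blocks let us avoid the square. Under $Q_S$, the character $\chi_S$ is orthogonal to every other character in $\mathcal D_S$, however strongly the remaining variables are correlated. If the coefficient of $\chi_S$ is also optimized exactly, its error enters the optimality conditions *linearly* (Lemma A.2). We thus solve (3) approximately by the Frank–Wolfe method [2, 5] and refit this coefficient.

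> **Algorithm 1: FW$(\mathcal D,r,m)$**
> 1. Set $h^0=0$.
> 2. For $k=0,\dots,m-1$:
>    - compute $d_T=\widehat{\mathbb E}[\chi_Te^{-h^k}]$ for $T\in\mathcal D$, and choose $T_k$ maximizing $|d_T|$;
>    - set $h^{k+1}=\frac{k}{k+2}h^k+\frac{2r}{k+2}\,\mathrm{sign}(d_{T_k})\chi_{T_k}$.
> 3. Return $h^m$.

> **Algorithm 2: BLIS**
>
> Input: the samples, $t$, $\lambda$ and an accuracy $\varepsilon\in(0,1]$. Set $m=\lceil48R^2/\varepsilon\rceil$. For every $S$ with $2\le|S|\le t$:
> 1. Run FW$(\mathcal D_S,R,m)$, and let $f$ be its output with the $\chi_S$ term removed.
> 2. Compute $A_\pm=\widehat{\mathbb E}[\mathbf 1\{\chi_S=\pm1\}e^{-f}]$.
> 3. Output $\hat\theta_S$, the value $\frac12\log(A_+/A_-)\in[-\infty,\infty]$ truncated to $[-R,R]$.

Step 3 minimizes $\mathcal L(a\chi_S+f)=A_+e^{-a}+A_-e^{a}$ over $|a|\le R$.

The exponential loss for a single variable is due to Vuffray, Misra, Lokhov and Chertkov [16]. Its constrained form appears in [15], and a version for an entire exponential family appears in [13]. Regressing two variables jointly on the others was used for Gaussian graphical models in [11]. For $t=2$, the equation solved in Step 3 has the form of the doubly robust odds-ratio equations of [14].

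## 3 Theoretical Properties

We use two conditions.

**(C1)** $P$ has the form (1) and width at most $\lambda$.

**(C2)** Every maximal interaction $S$ has $|\theta^*_S|\ge\eta$, where $0<\eta\le1$.

**Remark 3.1.** These are the width and identifiability conditions of [6]. They allow long-range correlations, and non-maximal interactions may be arbitrarily weak.

### 3.1 $\ell_\infty$ error bounds

**Theorem 3.1.** *Assume (C1), let $\varepsilon,\delta\in(0,1]$, and suppose that*
$$n\ge C\Big(\frac{\Lambda^2K}{\varepsilon^2}+\frac{\Lambda B}{\varepsilon}\Big)\log\frac{2N}{\delta}. \tag{4}$$

*(i) With probability at least $1-\delta$, BLIS satisfies $|\hat\theta_S-\theta^*_S|\le\varepsilon$ for all exposed $S$.*

*(ii) The same holds if an adversary inspects the samples and replaces a fraction $\gamma\le\varepsilon/(144\Lambda B)$ of them by arbitrary points of $\{-1,1\}^p$.*

*(iii) The running time is $O(t^2\Lambda^2np^{2t-1}/\varepsilon)$.*

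The proof is in Appendix A.2.

**Remark 3.2.** When $\varepsilon\le2^{-t}$, the first term in (4) dominates the second. All coefficients of order $t$ are then estimated at the rate $\Lambda\cosh^t(\lambda)\sqrt{\log N/n}$, with no sparsity assumption. The corresponding rates in [6, 15, 17] scale as $(\log p/n)^{1/4}$.

### 3.2 Support recovery

**Theorem 3.2.** *Assume (C1), (C2) and (4) with $\varepsilon=\eta/3$. With probability at least $1-\delta$, the maximal members of*
$$\hat{\mathcal A}=\{S:|\hat\theta_S|>\eta/2\}$$
*are exactly the maximal interactions of $P$. In particular, they determine the graph. This remains true under the corruption in Theorem 3.1(ii).*

The proof is in Appendix A.3. The procedure does not need to know which sets are exposed.

### 3.3 Lower bounds

**Theorem 3.3.** *Let $p>2t$ and $\eta\le2^{-t}\min\{\lambda,1/t\}$.*

*(i) A procedure that recovers the graph with probability at least $2/3$ for every model satisfying (C1) and (C2) needs*
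$$n\ge\frac{K}{9\eta^2}\log\binom pt .$$

*(ii) If an adversary may replace a fraction $\gamma\ge60\eta/K$ of the samples, no such procedure exists for any $n$.*

The proof is in Appendix A.4.

**Remark 3.3.** For $p>2t$ we have $N\le t\binom pt\le\binom pt^2$, so Theorems 3.2 and 3.3 give (2). They also locate the largest tolerable corruption between $c\eta/(2^t\Lambda K)$ and $60\eta/K$. Corrupted samples from Ising models were studied earlier in [9]. As in [3, 12], our lower bounds use perturbations that at low temperature act mainly on rare configurations. Here the perturbation is chosen to match the variance bound of Lemma 2.1.

## 4 Fast BLIS

The algorithm of [6] has running time $\tilde O(p^t)$ as a function of $p$, whereas BLIS searches a large dictionary for every block. One preliminary fit per variable removes this overhead. It keeps the rate $\varepsilon^{-2}$, at the cost of a larger constant in the exponent.

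> **Algorithm 3: Fast BLIS**
> 1. Set $\rho=\varepsilon e^{-5R}/(42t)$ and $m_0=\lceil8\lambda^2/\rho\rceil$.
> 2. For each $i$, let $g_i$ be the output of FW$(\{T:i\in T,\ |T|\le t\},\lambda,m_0)$.
> 3. Run BLIS with $\mathcal D_S$ replaced by $\{S\}\cup\big(\mathcal D_S\cap\bigcup_{i\in S}\mathrm{supp}(g_i)\big)$.

**Theorem 4.1.** *Assume (C1), let $\varepsilon,\delta\in(0,1]$, and suppose that*
$$n\ge Ct^2\Lambda^2e^{12R}\varepsilon^{-2}\log(2N/\delta).$$
*With probability at least $1-\delta$, Fast BLIS satisfies $|\hat\theta_S-\theta^*_S|\le\varepsilon$ for all exposed $S$. Under (C2) and with $\varepsilon=\eta/3$, it therefore recovers the maximal interactions. Its running time is $np^t\,\mathrm{poly}(t,e^{\lambda t},1/\varepsilon)$.*

The proof is in Appendix A.5.

## 5 Comparison for Ising Models

The models behind Theorem 3.3 have external fields. Much of the Ising literature excludes these, and there the optimal constant in the exponent was known to lie between $1$ and $4$ [10, 12]. The next result shows that it is $4$ in both of the usual parametrizations.

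**Theorem 5.1.** *Consider Ising models without external fields whose nonzero couplings have magnitude at least $\eta$, where $\eta\le1/8$. Recovering the graph with probability at least $2/3$ requires:*

*(i) $n\ge c\,e^{4\lambda}\eta^{-2}\log p$ over models of width at most $\lambda$ and degree at most $3$, if $\lambda\ge3\eta$ and $p\ge10$;*

*(ii) $n\ge c\,e^{4\beta(d-2)}\eta^{-2}\log(p/d)$ over models of degree at most $d$ with couplings of magnitude at most $\beta$, if $d\ge4$, $\beta\ge\max\{\eta,\log(d)/(d-3)\}$ and $p\ge5d$.*

The proof is in Appendix A.6. In case (ii), BLIS applies with $\lambda=\beta d$. Table 1 collects the bounds.

**Table 1.** Ising structure learning with constant success probability. Universal constants are omitted.

| Method | Samples | Time as a function of $p$ |
|---|---|---|
| Exhaustive search, no fields [12] | $\lambda^2e^{4\lambda}\eta^{-4}\log p$ | exponential |
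| Interaction screening, degree $d$ [16] | $\mathrm{poly}(d)\,e^{6\beta d}\eta^{-2}\log p$ | polynomial |
| Logistic regression [17] | $\lambda^2e^{12\lambda}\eta^{-4}\log p$ | $\tilde O(p^2)$ |
| BLIS | $(1+\lambda)^2e^{4\lambda}\eta^{-2}\log p$ | $\tilde O(p^3)$ |
| Fast BLIS | $e^{O(\lambda)}\eta^{-2}\log p$ | $\tilde O(p^2)$ |
| Lower bound, Theorem 5.1(i) | $e^{4\lambda}\eta^{-2}\log p$ | any |

## 6 Conclusion

Screening a block of variables and refitting one coefficient gives the optimal dependence on the dimension and on the interaction strength, together with the exact exponential rate, for binary MRFs of every order and at every temperature.

Two questions remain. We do not know whether the factor $(1+\lambda t)^2$ in (2) can be removed. We also do not know whether one algorithm can have both the sample size of BLIS and the running time of Fast BLIS.

## A Appendix

### A.1 Proof of Lemma 2.1

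The exponent of $Q_S$ does not involve $x_S$, and $\mathbb E[V_S\chi_U]=\mathbb E_{Q_S}\chi_U$. This gives (i) and $\mathbb EV_S=1$. It also gives $\mathbb E_{Q_S}\psi_S=0$, so $Z_S\ge1$ by Jensen's inequality.

Enumerate $S=\{i_1,\dots,i_s\}$ and group the monomials of $\psi_S$ by the last element of $S$ that they contain. Then
$$\psi_S=\sum_{l=1}^sx_{i_l}b_l(x),$$
where $b_l$ does not involve $x_{i_l},\dots,x_{i_s}$, and $|b_l|\le\lambda$ by the width bound. Average $e^{\pm\psi_S}$ over $x_{i_s}$, then over $x_{i_{s-1}}$, and so on. Each step produces a factor $\cosh b_l$, which we bound by $\cosh\lambda$ before the next step. Thus
$$\mathbb E_{Q_S}e^{\pm\psi_S}\le\cosh^t\lambda .$$
It follows that $\mathbb EV_S^2=\mathbb E_{Q_S}V_S=Z_S\,\mathbb E_{Q_S}e^{-\psi_S}\le K$. Since $|\psi_S|\le\lambda t$, we also have $V_S\le B$. ∎

The next lemma is the standard Frank–Wolfe estimate [5], applied to $\log\mathcal L$.

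**Lemma A.1.** *Let $h^m$ be the output of FW$(\mathcal D,r,m)$, with $m\ge1$. Every $h$ supported on $\mathcal D$ with $\|h\|_1\le r$ satisfies*
$$\mathcal L(h^m)\le e^{8r^2/(m+2)}\mathcal L(h).$$
*Moreover, $\|h^m\|_1\le r$ and $|\mathrm{supp}(h^m)|\le m$.*

*Proof.* The second derivative of $\log\mathcal L$ in a direction $v$ is the variance of $v(x)$ under a reweighting of the samples. It therefore lies in $[0,\|v\|_1^2]$. The vertex chosen at step $k$ minimizes the linearization of $\log\mathcal L$ over the feasible ball, which has diameter $2r$. So $e_k=\log\mathcal L(h^k)-\log\mathcal L(h)$ satisfies
$$e_{k+1}\le\frac{k}{k+2}e_k+\frac{8r^2}{(k+2)^2}.$$
Induction gives $e_k\le8r^2/(k+2)$ for $k\ge1$. The last two claims follow from the update rule. ∎

The main step is deterministic.

**Lemma A.2.** *Assume (C1), let $S$ be exposed, and write $V=V_S$. Suppose that, for some $u\le1/2$,*
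$$|\widehat{\mathbb E}V-1|\le u,\qquad \max_{T\in\mathcal D_S}|\widehat{\mathbb E}[V\chi_T]|\le u,\qquad \max_{T\in\mathcal D_S\setminus\{S\}}|\widehat{\mathbb E}[V\chi_S\chi_T]|\le u. \tag{5}$$
*Let $f$ be supported on $\mathcal D_S\setminus\{S\}$ with $\|f\|_1\le R$. Let $\hat a$ minimize $\mathcal L(a\chi_S+f)$ over $|a|\le R$, and put $\hat h=\hat a\chi_S+f$. If $\mathcal L(\hat h)\le(1+\zeta)\mathcal L(\psi_S)$ with $\zeta\ge0$, then*
$$|\hat a-\theta^*_S|\le\zeta+18\Lambda u .$$

*Proof.* Let $\Delta=\psi_S-\hat h$. It is supported on $\mathcal D_S$, satisfies $\|\Delta\|_1\le3R$, and has coefficient $\Delta_S=\theta^*_S-\hat a$. We may assume that $\Delta_S\ne0$. Let $\sigma$ be its sign.

The derivative of $a\mapsto\mathcal L(a\chi_S+f)$ at $\hat a$ is $-\widehat{\mathbb E}[\chi_Se^{-\hat h}]$. Since $\theta^*_S\in[-R,R]$, optimality of $\hat a$ gives
$$\sigma\,\widehat{\mathbb E}[\chi_Se^{-\hat h}]\le0 .$$
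Using $Ve^\Delta=Z_Se^{-\hat h}$, we obtain
$$\widehat{\mathbb E}\big[V(1+\sigma\chi_S)e^\Delta\big]\le Z_S\mathcal L(\hat h)\le(1+\zeta)\,\widehat{\mathbb E}V. \tag{6}$$

Now $V(1+\sigma\chi_S)\ge0$ and $e^\Delta\ge1+\Delta$. Hence the left side of (6) is at least
$$\begin{aligned}
\widehat{\mathbb E}\big[V(1+\sigma\chi_S)(1+\Delta)\big]
&=(1+|\Delta_S|)\,\widehat{\mathbb E}V+\sigma\widehat{\mathbb E}[V\chi_S]\\
&\quad+\sum_T\Delta_T\widehat{\mathbb E}[V\chi_T]+\sigma\sum_{T\ne S}\Delta_T\widehat{\mathbb E}[V\chi_S\chi_T]\\
&\ge(1+|\Delta_S|)\,\widehat{\mathbb E}V-u(1+2\|\Delta\|_1).
\end{aligned}$$
Compare this with (6) and divide by $\widehat{\mathbb E}V\ge1/2$. We get $|\Delta_S|\le\zeta+2u(1+6R)$. Finally, $1+6R\le9\Lambda$ because $t\ge2$. ∎

**Lemma A.3.** *Assume (C1) and (4), and let $u=\varepsilon/(36\Lambda)$. With probability at least $1-\delta$, the inequalities (5) hold for all $S$ with $2\le|S|\le t$, even after any replacement of a fraction $\gamma\le u/(4B)$ of the samples.*

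*Proof.* Every $T\in\mathcal D_S$ meets $S$. If also $T\ne S$, then $S\setminus T\ne\emptyset$, so the symmetric difference $S\triangle T$ meets $S$. Note that $\chi_S\chi_T=\chi_{S\triangle T}$.

By Lemma 2.1, each of the variables $V-1$, $V\chi_T$ and $V\chi_S\chi_T$ in (5) has mean zero, variance at most $K$ and absolute value at most $B$. Over all $S$ there are at most $2N^2$ of them. By Bernstein's inequality, the probability that one of their averages exceeds $u/2$ in absolute value is at most
$$4N^2\exp\Big(-\frac{nu^2}{8K+4Bu/3}\Big),$$
and this is at most $\delta$ by (4). Replacing a fraction $\gamma$ of the samples changes each average by at most $2B\gamma\le u/2$. ∎

### A.2 Proof of Theorem 3.1

Work on the event of Lemma A.3, and let $S$ be exposed. Then $\psi_S$ is feasible for (3). Refitting cannot increase the loss, so Lemma A.1 gives
$$\mathcal L(\hat\theta_S\chi_S+f)\le e^{\varepsilon/6}\mathcal L(\psi_S)\le(1+\varepsilon/2)\mathcal L(\psi_S).$$
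Lemma A.2 yields $|\hat\theta_S-\theta^*_S|\le\varepsilon/2+18\Lambda u=\varepsilon$. Lemmas A.1 and A.2 hold for any data set, so this proves both (i) and (ii).

There are at most $p^t$ blocks, and $|\mathcal D_S|\le tp^{t-1}$. Each block uses $m=O(\Lambda^2/\varepsilon)$ iterations of cost $O(nt|\mathcal D_S|)$. This proves (iii). ∎

### A.3 Proof of Theorem 3.2

Suppose that all exposed coefficients are estimated within $\eta/3$. A maximal interaction $S$ is exposed, so $|\hat\theta_S|\ge2\eta/3$ and $S\in\hat{\mathcal A}$. A set $S$ that lies in no interaction is exposed and has $\theta^*_S=0$, so $S\notin\hat{\mathcal A}$.

Thus $\hat{\mathcal A}$ contains all maximal interactions, and each of its members lies in one of them. Its maximal members are therefore the maximal interactions. ∎

### A.4 Proof of Theorem 3.3

**Lemma A.4.** *Let $P_0$ be a distribution on $\{-1,1\}^p$. Let $G_1,\dots,G_M$ satisfy $\mathbb E_0G_j=0$ and $\eta\max_x|G_j(x)|\le1/2$, and put $P_j\propto P_0e^{\eta G_j}$. Then*
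$$\mathrm{TV}(P_j,P_0)\le2\eta\,\mathbb E_0|G_j| .$$
*If $M\ge8$ and some procedure identifies every $j$ from $n$ samples of $P_j$ with probability at least $2/3$, then*
$$n\ge\frac{\log M}{3\eta^2\max_j\mathbb E_0G_j^2}.$$

*Proof.* Fix $G=G_j$ and let $P^{(s)}\propto P_0e^{sG}$ for $0\le s\le\eta$. The normalizing constant is at least $1$ by Jensen's inequality, so $P^{(s)}\le e^{1/2}P_0\le2P_0$. For an event $A$,
$$\Big|\frac{d}{ds}P^{(s)}(A)\Big|=|\mathrm{Cov}_{P^{(s)}}(\mathbf 1_A,G)|\le\mathbb E_{P^{(s)}}|G|\le2\mathbb E_0|G|,$$
which gives the first claim. Also,
$$\mathrm{KL}(P_j\|P_0)=\int_0^\eta s\,\mathrm{Var}_{P^{(s)}}(G)\,ds\le\eta^2\mathbb E_0G^2 .$$
For uniform $j$, the mutual information $I$ between $j$ and the samples is at most $n\max_j\mathrm{KL}(P_j\|P_0)$. Fano's inequality gives $I\ge\frac23\log M-\log2\ge\frac13\log M$. ∎

We now prove the theorem. Set $\mu=\lambda-2^{t-1}\eta>0$ and $\tau=\tanh\mu$. Let $P_0\propto\exp(\mu\sum_ix_i)$. For each $S$ of size $t$, define
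$$G_S=\prod_{i\in S}(x_i-\tau),\qquad P_S\propto P_0e^{\eta G_S}.$$
The width of $P_S$ is at most $\mu+\eta(1+\tau)^{t-1}\le\lambda$. Its only maximal interaction is $S$, with coefficient $\eta$. So $P_0$ and all the $P_S$ satisfy (C1) and (C2), and their graphs are distinct.

Under $P_0$ the variables $x_i-\tau$ are independent and centered, with
$$\mathbb E_0|x_i-\tau|=\mathbb E_0(x_i-\tau)^2=\cosh^{-2}\mu .$$
Since $\log\cosh$ is $1$-Lipschitz,
$$\mathbb E_0|G_S|=\mathbb E_0G_S^2=\cosh^{-2t}\mu\le\frac{e^{t2^t\eta}}{K}\le\frac3K .$$
Moreover, $\mathbb E_0G_S=0$, $\eta|G_S|\le2^t\eta\le1/2$ and $\binom pt\ge10$. Lemma A.4 gives (i).

For (ii), fix $S$. Lemma A.4 gives $\mathrm{TV}(P_S,P_0)\le6\eta/K\le\gamma/10$. Couple each sample from $P_S$ optimally with an independent-across-samples draw from $P_0$. By Markov's inequality, with probability at least $9/10$ the two data sets differ in at most $\gamma n$ places. The adversary then substitutes the data set from $P_0$.

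A procedure that is correct under $P_0$ with probability $2/3$ therefore returns the empty graph on the corrupted data with probability at least $2/3-1/10>1/3$. So it fails for $P_S$. ∎

### A.5 Proof of Theorem 4.1

**Uniform convergence.** Let $\mathcal H$ be the set of polynomials of degree at most $t$, without constant term, with $\|h\|_1\le R$. The map $z\mapsto e^{-z}-1$ vanishes at $0$ and is $e^R$-Lipschitz on $[-R,R]$. By the contraction inequality [8, Theorem 4.12], composing with it multiplies the expected absolute Rademacher supremum by at most $2e^R$. For $\mathcal H$ that supremum is at most $R\sqrt{2\log(2N)/n}$. Symmetrization therefore gives
$$\mathbb E\sup_{h\in\mathcal H}|\mathcal L(h)-\mathbb Ee^{-h}|\le4Re^R\sqrt{2\log(2N)/n}.$$
Changing one sample changes the supremum by at most $e^R/n$. By McDiarmid's inequality and the assumed sample size, with probability at least $1-\delta/2$,
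$$\sup_{h\in\mathcal H}|\mathcal L(h)-\mathbb Ee^{-h}|\le\rho. \tag{7}$$
Since $K,B\le e^{2R}$, the event of Lemma A.3 also has probability at least $1-\delta/2$. We work on both events.

**The preliminary fits.** Let $\phi(z)=e^z-1-z$, so that
$$\tfrac12e^{-|z|}z^2\le\phi(z)\le\tfrac12e^{|z|}z^2 .$$
Write $\psi_i=\psi_{\{i\}}$ and $D_i=\psi_i-g_i$. Lemma A.1 gives $\mathcal L(g_i)\le(1+2\rho)\mathcal L(\psi_i)$. Using (7) and $\mathbb Ee^{-\psi_i}=1/Z_{\{i\}}\le1$, we get
$$\mathbb Ee^{-g_i}-\mathbb Ee^{-\psi_i}\le6\rho .$$
By Lemma 2.1(i), $\mathbb E[e^{-\psi_i}D_i]=0$, so the left side equals $\mathbb E[e^{-\psi_i}\phi(D_i)]$. As $|\psi_i|\le\lambda$ and $|D_i|\le2\lambda$,
$$\mathbb ED_i^2\le12e^{3\lambda}\rho\le12e^R\rho. \tag{8}$$

**A feasible point of small loss.** Fix an exposed $S$. For $U\subseteq S$, let $\Pi_U$ keep the monomials $\chi_T$ with $T\cap S=U$. Define
$$h^\circ=\theta^*_S\chi_S+\sum_{\emptyset\ne U\subsetneq S}\Pi_Ug_{\min U}.$$
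This polynomial is supported on the reduced dictionary. Different $\Pi_U$ keep disjoint sets of monomials, so $\|h^\circ\|_1\le\lambda+t\lambda=R$.

Since $S$ is exposed, $\Pi_S\psi_S=\theta^*_S\chi_S$. Also, $\Pi_U\psi_S=\Pi_U\psi_i$ for every $i\in U$. Hence
$$D:=\psi_S-h^\circ=\sum_{\emptyset\ne U\subsetneq S}\Pi_UD_{\min U}.$$
By Lemma 2.1(i), the ranges of the $\Pi_U$ are mutually orthogonal in $L^2(Q_S)$. Thus $\mathbb E_{Q_S}D^2\le\sum_{i\in S}\mathbb E_{Q_S}D_i^2$. Dividing by $Z_S$ and using (8),
$$\mathbb E[e^{-\psi_S}D^2]\le\sum_{i\in S}\mathbb E[e^{-\psi_S}D_i^2]\le12te^{2R}\rho .$$
Because $\mathbb E[e^{-\psi_S}D]=0$ and $|D|\le2R$,
$$\mathbb Ee^{-h^\circ}-\mathbb Ee^{-\psi_S}=\mathbb E[e^{-\psi_S}\phi(D)]\le6te^{4R}\rho .$$
By (7) and $\mathcal L(\psi_S)\ge e^{-R}$,
$$\mathcal L(h^\circ)\le(1+7te^{5R}\rho)\,\mathcal L(\psi_S)=(1+\varepsilon/6)\,\mathcal L(\psi_S).$$

**Error and running time.** By Lemma A.1, the refitted polynomial has loss at most
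$$e^{\varepsilon/6}\mathcal L(h^\circ)\le e^{\varepsilon/3}\mathcal L(\psi_S)\le(1+\varepsilon/2)\mathcal L(\psi_S).$$
Lemma A.2 gives $|\hat\theta_S-\theta^*_S|\le\varepsilon$, and support recovery follows as in Appendix A.3.

The preliminary fits cost $O(tm_0np^t)$ in total. Each reduced dictionary has at most $tm_0+1$ members, so the block fits cost $O(t^2mm_0np^t)$. ∎

### A.6 Proof of Theorem 5.1

Both parts use one construction. Let $P_0$ consist of $q\ge5$ disjoint copies of a ferromagnetic clique without fields, with any remaining variables isolated. Mark two vertices $a_j,b_j$ in copy $j$, and let $\pi=P_0(x_{a_j}\ne x_{b_j})$. For $j<k$, put
$$G_{jk}=(x_{a_j}-x_{b_j})(x_{a_k}-x_{b_k}).$$
Multiplying $P_0$ by $e^{\eta G_{jk}}$ adds four edges of weight $\pm\eta$, two at each of the four vertices involved. It adds no fields, and different pairs $(j,k)$ give different graphs.

We have $\mathbb E_0G_{jk}=0$, $\eta|G_{jk}|\le1/2$ and $\mathbb E_0G_{jk}^2=16\pi^2$. Since $\binom q2\ge2q$, Lemma A.4 gives
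$$n\ge\frac{\log(2q)}{48\eta^2\pi^2}. \tag{9}$$

**(i)** Take $q=\lfloor p/2\rfloor$ single edges of weight $\lambda-2\eta\ge\eta$. The perturbed models have width $\lambda$ and maximum degree $3$. Here $\pi\le e^{-2(\lambda-2\eta)}\le e^{1/2}e^{-2\lambda}$, and (9) gives the claim.

**(ii)** Take $q=\lfloor p/(d-1)\rfloor$ cliques on $d-1$ vertices with coupling $\beta$. The perturbed models have maximum degree $d$.

Put $\ell=d-3$. By symmetry we may condition on $x_{a_j}=1$. A configuration of copy $j$ in which $b_j$ and exactly $s$ unmarked vertices equal $-1$ cuts
$$(s+1)(\ell+1-s)=d-2+s(\ell-s)$$
edges. Comparing with the all-ones configuration,
$$\pi\le e^{-2\beta(d-2)}\sum_{s=0}^{\ell}\binom\ell se^{-2\beta s(\ell-s)}\le2e^{-2\beta(d-2)}(1+e^{-\beta\ell})^\ell\le2e\cdot e^{-2\beta(d-2)}.$$
The second inequality uses the symmetry $s\leftrightarrow\ell-s$ and the bound $2(\ell-s)\ge\ell$ for $s\le\ell/2$. The third uses $e^{-\beta\ell}\le1/d$. Since $2q\ge p/d$, the claim follows from (9). ∎
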